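# The Cost of Greedy Low-Rank Compression in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerGossip (Vogels et al., 2020) replaces the model difference on each edge of a network by a rank-1 approximation. Its rates are proved for random projections, while the algorithm uses power iteration to approach the *best* rank-1 approximation. We show that this better approximation can make training polynomially slower, because it turns zero-mean gradient noise into drift. In our example, $n$ workers on a bounded-degree ring of cliques share one strongly convex loss and have different noise distributions. With any constant stepsize up to $1/L$, best rank-1 compression needs $\Omega(\sqrt n)$ times more rounds than random projections to reach a suitable accuracy. Our lower bound is tight in both the spectral gap and the compression ratio. For PowerGossip's own compressor with any even number of power steps, we prove a slowdown of $n^{1/3}/\operatorname{polylog} n$ on rings of larger cliques.

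## 1 Introduction

In decentralized learning, workers alternate between local gradient steps and communication with their neighbors. For large models, this communication must be compressed. PowerGossip (Vogels et al., 2020) lets each pair of neighbors average their parameter matrices along a single direction. The direction is found by power iteration, so that it captures as much of their difference as possible.

The analysis of Vogels et al. covers random directions instead. Their rates contain a drift term proportional to $\sigma/(\rho\delta)$, where $\sigma^2$ is the gradient variance, $\rho$ the spectral gap and $\delta$ the compression ratio. The best direction always captures at least as much of a difference as a random one. It is therefore natural to expect that guarantees for random directions carry over to it.

In this paper, we study how far this drift term can be improved, and find that the expectation is wrong. When the mixing matrix has no eigenvalue below $-1/2$, we improve the non-convex drift term for random directions to $\sigma\sqrt{R/\delta}$. Here $R$ is the *average* inverse eigenvalue of the network's Laplacian, which can stay bounded as $\rho\to0$. For the best direction, we obtain $\sigma/\sqrt{\rho\delta}$. Our main result is that this cannot be improved with constant stepsizes up to $1/L$, even if all workers have the same loss.

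The reason is that the best direction is correlated with the most recent gradient noise. An edge can then pass some of that noise more easily one way than the other, and these small biases add up along the network. The effect does not come from inexact power iteration. For even numbers of power steps, we show that it survives both random restarts and exact SVD steps.

## 2 Related work

**Noise and topology.** Koloskova et al. (2020) obtain a noise drift term $\sigma/\sqrt p$ for mixing that contracts by $1-p$ in expectation, and prove a lower bound for the term due to heterogeneous losses. For a fixed linear gossip matrix, the response to noise depends on the whole spectrum (Xiao et al., 2007). Vogels et al. (2022) and Takezawa et al. (2026) accordingly go beyond the spectral gap for uncompressed decentralized SGD. We extend this type of improvement to edge-wise random projections, and show that it fails for the best rank-1 approximation.

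**Failures of low-rank compression.** He et al. (2024) show that noise can dominate the SVD subspace in GaLore, which discards the rest of the gradient, and they propose random subspaces as a remedy. Xie et al. (2025) show that PowerSGD can lock onto a wrong subspace, and they restore convergence with periodic SVD steps. In our setting, exact SVD converges and compression preserves the network average. The slowdown is created by the network and grows with its size.

**Lower-bound techniques.** To turn disagreement into optimization error, we use a piecewise quadratic loss and one slow coordinate. These devices come from lower bounds for local SGD (Woodworth et al., 2020; Glasgow et al., 2022), where disagreement arises from a lack of communication. In our example, communication itself builds it up. The principle that nonlinearity and a periodic asymmetry can turn noise into transport is known in physics as a Brownian ratchet (Reimann, 2002).

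## 3 Decentralized learning with rank-1 messages

A network of $n$ workers minimizes $f=\frac1n\sum_i f_i$ over $X\in\mathbb R^{p\times q}$, where $f_i(X)=\mathbb E_\xi F_i(X,\xi)$. All workers start at the same point $X^{(0)}$. We study the update analyzed by Vogels et al. (2020, Eq. 5), with a mixing matrix $W$ and a constant stepsize $\eta$:

$$
Y_i^{(t)}=X_i^{(t-1)}-\eta\nabla F_i(X_i^{(t-1)},\xi_{i,t}),\qquad
X_i^{(t)}=Y_i^{(t)}+\sum_{j\ne i}W_{ij}\,(Y_j^{(t)}-Y_i^{(t)})\,v_{ij}v_{ij}^\top. \tag{1}
$$

In every round, both ends of an edge use the same unit vector $v=v_{ij}\in\mathbb R^q$. With $D=Y_j^{(t)}-Y_i^{(t)}$, we compare three ways to choose it.

- **Random.** The vector $v$ is uniform on the sphere, independently of the past and of the current gradients. Different edges may be dependent.
- **Greedy.** The vector $v$ is a top right singular vector of $D$, so $Dvv^\top$ is a best rank-1 approximation of $D$.
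- **Power iteration with $s$ steps, $s$ even.** Each edge stores a vector $u\in\mathbb R^p$, initially standard normal and independent across edges. In each round it repeats $v\gets D^\top u/\|D^\top u\|$, $u\gets Dv$ a total of $s/2$ times. If $D^\top u=0$, any $v$ may be used.

The last option is Algorithm 2 of Vogels et al. (2020), applied to $X^\top$.

We write $\delta=1/q$ and $\bar X=\frac1n\sum_iX_i$. Norms without a subscript are Frobenius norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Construction

**Network.** Let $\ell\ge9$ be divisible by 3, and let $\vartheta=2\pi/\ell$. The $n=\ell m$ workers form groups $a\in\mathbb Z_\ell$ of size $m$. We set $W_{ij}=1/(3m)$ if $i$ and $j$ are in the same or in adjacent groups, and $W_{ij}=0$ otherwise.

**Loss.** Let $q\ge2$ and $p=q+1$. We split $X$ into a *slow row* $h^\top$, a *loud row* $g^\top$ and a *quiet block* $Z\in\mathbb R^{(q-1)\times q}$. Let $M=[\,I_{q-1}\;\;0\,]$ and $y=\langle Z,M\rangle/\sqrt{q-1}$. For parameters $0<\alpha\le\frac14$ and $0<\mu\le L/8$, every worker has the loss

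$$
f(X)=\frac\mu2\|h\|^2+\frac L4\Big(\|g\|^2+\|Z\|^2+\alpha\,y|y|\Big).
$$

This function is $L$-smooth and $\mu$-strongly convex, with minimum $f(0)=0$. We start at $g=0$, $Z=0$ and $\frac\mu2\|h\|^2=\Delta$.

**Noise.** Worker $i$ in group $a$ draws $\xi\sim\mathcal N(0,I_q/q)$ and uses $F_i(X,\xi)=f(X)-\frac\sigma2\langle N_i,X\rangle$, where

$$
N_i=\begin{pmatrix}0\\ \nu_i\,\xi^\top\\ \alpha\kappa_i\,M(\xi\xi^\top-I/q)\end{pmatrix},\qquad
(\nu_i,\kappa_i)=\begin{cases}(1,\ \cos a\vartheta)&a\equiv0\pmod3,\\ (1,\ 0)&a\equiv1\pmod 3,\\ (\sqrt3,\ 0)&a\equiv2\pmod 3.\end{cases}
$$

The noise has mean zero. Since $\mathbb E\|\xi\xi^\top-I/q\|^2=1+1/q\le\frac32$, we have $\mathbb E\|N_i\|^2\le4$, and the gradient variance is at most $\sigma^2$.

### 4.1 Properties

The following description is informal. Appendix B contains the proofs.

**The greedy direction looks random.** Averaging over a clique removes most of the loud row's noise in one round. The top singular vector on an edge is therefore close to the direction of the fresh noise $\nu_j\xi_j-\nu_i\xi_i$. This direction is uniform and independent of the past, like a random projection.

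**Noise becomes transport.** The direction is, however, correlated with the fresh noise in the quiet block. In a group $a\equiv0$, a worker's own sample accounts for half of the variance on an edge to its right, and for a quarter on an edge to its left. Where $\kappa_i>0$, it thus pushes more of the coordinate $y$ to the right than to the left.

**Transport accumulates.** The push has the same direction along half of the ring. It is only balanced when neighboring groups differ by about $\eta\sigma M$. Opposite ends of the ring then differ by about $\eta\sigma\ell\sqrt q$, which is of order $\eta\sigma/\sqrt{\rho\delta}$.

## 5 Theoretical analysis

### 5.1 Assumptions and setup

**Loss functions.**

- **(A1)** Each $f_i$ is $L$-smooth, and $f(X^{(0)})-\inf f\le\Delta$.
- **(A2)** Samples are independent across workers and rounds. Stochastic gradients are unbiased with variance at most $\sigma^2$, and $\frac1n\sum_i\|\nabla f_i(X)-\nabla f(X)\|^2\le\zeta^2$ for all $X$.

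**Communication network.**

- **(A3)** $W$ is symmetric, nonnegative and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-\frac12$.

We define

$$
\rho=1-\lambda_2,\qquad R=\frac1n\sum_{k\ge2}\frac1{1-\lambda_k}\le\frac1\rho.
$$

Under (A3), $\rho$ is within a factor 2 of the spectral gap used by Vogels et al.

Our construction satisfies (A1)–(A3) with $\zeta=0$. Its eigenvalues are $(1+2\cos k\vartheta)/3$ for $0\le k<\ell$, together with $n-\ell$ zeros. Hence

$$
\rho=\tfrac23(1-\cos\vartheta)=\Theta(\ell^{-2}),\qquad \rho\le\tfrac14,\qquad R\le1+\frac{\ell}{4m}.
$$

### 5.2 Convergence rates

**Upper bounds.** We first improve the noise drift term for general losses and networks.

**Theorem 1.** *Assume (A1)–(A3). Let $K=R$ for random directions and $K=1/\rho$ for greedy directions. There is a constant stepsize $\eta\le1/L$ for which $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar X^{(t)})\|^2\le\varepsilon$ after*

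$$
T=\mathcal O\left(L\Delta\left(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sigma\sqrt{K/\delta}}{\varepsilon^{3/2}}+\frac{\zeta}{\rho\delta\,\varepsilon^{3/2}}+\frac1{\rho\delta\,\varepsilon}\right)\right)\ \text{rounds}.
$$

The greedy case follows the standard contraction argument of Koloskova et al. (2020). The random case uses a different potential, which requires the directions to be independent of the noise.

**Greedy compression.** Our main result shows that the difference between the two cases is real.

**Theorem 2.** *There are absolute constants $\alpha,c,m_0>0$ with the following property. Run (1) with greedy directions on the construction of Section 4, with $m\ge m_0$ and any constant stepsize $0<\eta\le1/L$.*

- ***Gradient norm:*** *If $\varepsilon\le c\min\{\rho\delta\sigma^2,L\Delta\}$ and $\mu=5\varepsilon/\Delta$, then $\mathbb E\|\nabla f(\bar X^{(t)})\|^2>\varepsilon$ for all*
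$$t\le c\,\frac{L\Delta\,\sigma}{\sqrt{\rho\delta}\;\varepsilon^{3/2}}.$$
- ***Function value:*** *If $\varepsilon\le c\min\{\rho\delta\sigma^2/L,\Delta\}$ and $\mu\le L/8$, then $\mathbb Ef(\bar X^{(t)})>\varepsilon$ for all*
$$t\le c\,\frac{\sqrt L\,\sigma}{\mu\sqrt{\rho\delta\,\varepsilon}}.$$

The instance does not depend on the stepsize. The bounds hold for every iterate, and hence for an iterate drawn with any fixed weights. When also $\varepsilon\ge\rho\delta\sigma^2/n^2$, the first bound matches the entire greedy rate of Theorem 1 with $\zeta=0$, up to a constant.

**Power iteration.** The same mechanism affects PowerGossip's compressor. We have not optimized the powers of $q$, which can be taken logarithmic in $nT$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix a horizon $T$, and let $q\ge C\log(nT)$, $m\ge\ell^2q^{20}$ and $\alpha=q^{-21}$. For power iteration with any even $s\ge2$ and any constant stepsize $0<\eta\le1/L$, both statements of Theorem 2 hold for $t\le T$, with $\sigma$ replaced by $q^{-42}\sigma$ in their conditions and bounds. This remains true if, in any fixed set of rounds, the vectors $u$ are redrawn or $v$ is replaced by the greedy direction.*

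**Comparison with random projections.** Take $m=m_0$, $\ell$ large, $\varepsilon=\rho\delta\sigma^2/n$ and $\Delta=\varepsilon/(cL)$. Then $nR=\mathcal O(1/\rho)$, and Theorems 1 and 2 give

$$
T_{\rm random}=\mathcal O\Big(\frac1{\rho\delta}\Big),\qquad T_{\rm greedy}=\Omega\Big(\frac{\sqrt n}{\rho\delta}\Big).
$$

This already happens for $3\times2$ matrices and networks of bounded degree.

For power iteration, take $\ell$ large, $q=\lceil 8C\log\ell\rceil$, $m=\ell^2q^{20}$, $T=\ell^4$, $\varepsilon=\rho^2\delta\sigma^2$ and $\Delta=\varepsilon/(cL)$. Then $R\le2$, and Theorems 1 and 3 give

$$
T_{\rm random}=\mathcal O(\ell^2\log\ell),\qquad T_{\rm power}\ge\ell^3/\operatorname{polylog}\ell.
$$

The ratio is at least $n^{1/3}/\operatorname{polylog}n$.

## 6 Conclusion

The best approximation of each message need not give the fastest training. Random projections replace the inverse spectral gap in the noise drift term by an average over the spectrum. Greedy compression does not, and $\sigma/\sqrt{\rho\delta}$ is the exact worst-case order of that term for constant stepsizes up to $1/L$.

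Our bounds are asymptotic and have large constants, so they are compatible with the advantage of power iteration that Vogels et al. observe on 8 and 16 workers. They do not cover identically distributed noise, varying stepsizes, odd numbers of power steps, or the variant that overlaps gossip with the gradient step. These cases remain open.

## A Upper bounds (Proof of Theorem 1)

We write $X$ for the stack of all workers' parameters, and $X_\perp=(X_i-\bar X)_i$. Orient the edges arbitrarily and set $(BX)_{ij}=\sqrt{W_{ij}}\,(X_j-X_i)$. Then $B^\top B=\Lambda:=I-W\preceq\frac32I$. The gossip step reads $X=Y-B^\top PBY$, where the orthogonal projection $P$ multiplies the block of each edge by $vv^\top$.

**Lemma 1 (Dissipation).** *For any choice of directions, $\bar X=\bar Y$ and*
$$\|X\|^2\le\|Y\|^2-\tfrac12\|PBY\|^2.$$
*The inequality also holds for $X_\perp$ and $Y_\perp$, and for any fixed subset of the rows.*

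*Proof.* The range of $B^\top$ has mean zero, so the average is preserved. Moreover,
$$\|X\|^2=\|Y\|^2-2\|PBY\|^2+\|B^\top PBY\|^2,$$
and $\|B\|_{\rm op}^2\le\frac32$. Subtracting $n\|\bar X\|^2$ gives the centered version. Finally, $P$ acts on each row separately. ∎

Let $V(X)=\langle X,HX\rangle$, where $H=\Lambda^+$ for random directions and $H=(I-\mathbf 1\mathbf 1^\top/n)/\rho$ for greedy directions. In both cases $H\mathbf 1=0$, $0\preceq H\preceq I/\rho$ and $\operatorname{Tr}H\le nK$.

**Lemma 2 (Potential decrease).** *Given $Y$, we have $\mathbb EV(X)\le V(Y)-\frac\delta2\|Y_\perp\|^2$.*

*Proof.* Greedy directions give $\|PBY\|^2\ge\delta\|BY\|^2\ge\delta\rho\|Y_\perp\|^2$, and Lemma 1 applies.

For random directions, $\mathbb EP=\delta I$. Since $B\Lambda^+B^\top\preceq I$,

$$
\begin{aligned}
\mathbb EV(X)&\le V(Y)-2\delta\langle B\Lambda^+Y,BY\rangle+\mathbb E\|PBY\|^2\\
&=V(Y)-2\delta\|Y_\perp\|^2+\delta\|BY\|^2.
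\end{aligned}
$$

Now use $\|BY\|^2\le\frac32\|Y_\perp\|^2$. ∎

For the gradient step, let $G=(\nabla f_i(X_i))_i$. Then $\|G_\perp\|\le L\|X_\perp\|+\sqrt n\,\zeta$. If $\eta L\le\rho\delta/24$, Young's inequality gives

$$
V(X-\eta G)-V(X)\le\frac{2\eta}\rho\|X_\perp\|\|G_\perp\|+\frac{\eta^2}\rho\|G_\perp\|^2\le\frac\delta4\|X_\perp\|^2+\frac{11n\eta^2\zeta^2}{\rho^2\delta}.
$$

The independent noise adds at most $\eta^2\sigma^2\operatorname{Tr}H$ in expectation. We combine this with Lemma 2 and $\|X^{(t)}_\perp\|\le\|Y^{(t)}_\perp\|$, and sum over rounds from $X^{(0)}_\perp=0$:

$$
\frac1{nT}\sum_{t<T}\mathbb E\|X_\perp^{(t)}\|^2\le\eta^2\Psi^2,\qquad\Psi^2:=\frac{4\sigma^2K}\delta+\frac{44\zeta^2}{\rho^2\delta^2}.
$$

As gossip preserves the average and $\eta\le1/L$, smoothness gives the usual descent inequality

$$
\mathbb Ef(\bar X^{(t+1)})\le\mathbb E\Big[f(\bar X^{(t)})-\frac\eta2\|\nabla f(\bar X^{(t)})\|^2+\frac{\eta L^2}{2n}\|X_\perp^{(t)}\|^2\Big]+\frac{\eta^2L\sigma^2}{2n}.
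$$

The average squared gradient norm is therefore at most $\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\Psi^2$. The theorem follows with

$$
\eta=\frac1L\min\Big\{\frac{\rho\delta}{24},\ \frac{n\varepsilon}{3\sigma^2},\ \frac{\sqrt{\varepsilon/3}}{\Psi}\Big\},\qquad T=\Big\lceil\frac{6\Delta}{\eta\varepsilon}\Big\rceil.\qquad∎
$$

## B Greedy compression (Proof of Theorem 2)

For any choice of directions, all workers hold the same slow row $h^{(t)}=(1-\eta\mu)^th^{(0)}$. The remaining dynamics are positively homogeneous, so we measure $g$ and $Z$ in units of $\eta\sigma/2$. Let $\beta=\eta L/2\le\frac12$ and $x=\langle Z,M\rangle=\sqrt{q-1}\,y$.

In round $t$, a circle marks values after the noiseless part of the gradient step:

$$
g_i^\circ=(1-\beta)g_i^{(t-1)},\qquad Z_i^\circ=(1-\beta)Z_i^{(t-1)}-\alpha\beta\,|y_i^{(t-1)}|\,\frac M{\sqrt{q-1}}. \tag{2}
$$

Both maps fix zero and have Lipschitz constant at most $1-\frac34\beta\le\sqrt{1-\beta}$.

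Write $g^\circ_{ij}=g_j^\circ-g_i^\circ$, $Z^\circ_{ij}=Z_j^\circ-Z_i^\circ$ and $\Xi_i=\xi_i\xi_i^\top-I/q$. The nonzero blocks of $D=Y_j-Y_i$ are

$$
\begin{aligned}
g_{ij}&=g_{ij}^\circ+\omega,&\omega&=\nu_j\xi_j-\nu_i\xi_i,\\
Z_{ij}&=Z_{ij}^\circ+\alpha Q,&Q&=M(\kappa_j\Xi_j-\kappa_i\Xi_i).
\end{aligned}
$$

Here $\mathbb E\|Q\|^2\le3$. The direction $w=\omega/\|\omega\|$ is uniform and independent of the past.

On each edge, define

$$
r=(I-vv^\top)g_{ij},\qquad\theta=\|(I-vv^\top)w\|,\qquad\mathcal E=\big|\langle Z_{ij}(vv^\top-ww^\top),M\rangle\big|.
$$

Choose the sign of $v$ so that $\|v-w\|\le\sqrt2\,\theta$. Since $\mathcal E=|(M(v-w))^\top Z_{ij}v+(Mw)^\top Z_{ij}(v-w)|$ and $\omega=g_{ij}-g_{ij}^\circ$, we have

$$
\mathcal E\le\sqrt2\,\theta\,\big(\|Z_{ij}v\|+\|Z_{ij}^\top Mw\|\big),\qquad\theta\|\omega\|\le\|g_{ij}^\circ\|+\|r\|. \tag{3}
$$

For a quantity $U$ defined on edges, we use the averages

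$$
[U]_t=\frac1n\sum_{\{i,j\}}W_{ij}\,\mathbb EU_{ij}^{(t)},\qquad
\langle\!\langle U\rangle\!\rangle_t=\frac1{\Omega_t}\sum_{k=1}^t(1-\beta)^{t-k}[U]_k,
$$

where $\Omega_t=\sum_{k=1}^t(1-\beta)^{t-k}$. Both are integrals against measures of mass at most $\frac12$.

**Lemma 3 (Noise becomes transport).** *Conditionally on the past,*

$$
\mathbb E\langle Z_{ij}ww^\top,M\rangle=\frac{x_j^\circ-x_i^\circ}q+\alpha\Big(1-\frac1q\Big)^2\,\frac{\kappa_j\nu_j^2-\kappa_i\nu_i^2}{\nu_i^2+\nu_j^2}.
$$

*Proof.* The first term follows from $\mathbb Eww^\top=I/q$. For the second, let $\pi_j=\nu_j^2/(\nu_i^2+\nu_j^2)$ and $\omega'=\omega/\sqrt{\nu_i^2+\nu_j^2}$. We can write $\xi_j=\sqrt{\pi_j}\,\omega'+\sqrt{1-\pi_j}\,\omega''$, where $\omega'$ and $\omega''$ are independent $\mathcal N(0,I/q)$ vectors. Thus $\mathbb E[\Xi_j\mid\omega]=\pi_j(\omega'\omega'^\top-I/q)$, and

$$
\mathbb E[\Xi_jww^\top]=\pi_j\,\mathbb E\big[(\|\omega'\|^2-1/q)\,ww^\top\big]=\pi_j\Big(1-\frac1q\Big)\frac Iq.
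$$

The same holds for $i$, and $\|M\|^2=q-1$. ∎

**Lemma 4 (Transport becomes bias).** *Suppose that a choice of directions satisfies $\langle\!\langle\mathcal E\rangle\!\rangle_t\le\alpha/640$ for all $t\le T$. Then for $4/\beta\le t\le T$,*

$$
-\mathbb E\bar x^{(t)}\ge\frac{c\,\alpha^2\sqrt\rho}{\beta+\rho\delta}.
$$

*Proof.* Let $\phi_i=\phi_a=\sin a\vartheta$ for a worker $i$ in group $a$. Then $\Lambda\phi=\rho\phi$, and $|\phi_j-\phi_i|\le\vartheta$ on edges. Define

$$
A_t=\frac1n\sum_i\phi_i\,\mathbb Ex_i^{(t)},\qquad U_t=\frac1n\sum_i\mathbb E|x_i^{(t)}|\ge|A_t|,\qquad\psi_t=-\mathbb E\bar x^{(t)}.
$$

Gossip changes $\frac1n\sum_i\phi_ix_i$ by

$$
-\frac1n\sum_{\{i,j\}}W_{ij}(\phi_j-\phi_i)\langle Z_{ij}vv^\top,M\rangle.
$$

Replacing $v$ by $w$ changes its expectation by at most $\vartheta[\mathcal E]_t$. We then apply Lemma 3. Its first term contributes $-\frac{\rho\delta}n\sum_i\phi_i\,\mathbb Ex_i^\circ\ge-\rho\delta\,U_{t-1}$. Adjacent groups are joined by total weight $m/3$, so its second term contributes

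$$
S=\frac{\alpha(1-1/q)^2}{3\ell}\sum_{a\equiv0}\cos(a\vartheta)\Big(\frac{\phi_{a+1}-\phi_a}2-\frac{\phi_a-\phi_{a-1}}4\Big).
$$

We have $\phi_{a\pm1}=\phi_a\cos\vartheta\pm\cos(a\vartheta)\sin\vartheta$. Over the $\ell/3\ge3$ equally spaced angles in the sum, $\sum\cos^2(a\vartheta)=\ell/6$ and $\sum\cos(a\vartheta)\sin(a\vartheta)=0$. Hence

$$
S=\frac{\alpha(1-1/q)^2\sin\vartheta}{72}\ge\frac{\alpha\vartheta}{320}.
$$

Together with (2) and preservation of the average, this gives

$$
\begin{aligned}
A_t&\ge(1-\beta)A_{t-1}-(\alpha\beta+\rho\delta)U_{t-1}+S-\vartheta[\mathcal E]_t,\\
\psi_t&=(1-\beta)\psi_{t-1}+\alpha\beta\,U_{t-1}.
\end{aligned}
$$

Both sequences start at zero. The second line gives $\sum_{k=1}^t(1-\beta)^{t-k}U_{k-1}=\psi_t/(\alpha\beta)$, so in particular $\psi_t\ge0$. Unrolling the first line and using the hypothesis,

$$
U_t\ge A_t\ge\frac{S\,\Omega_t}2-\frac{\alpha\beta+\rho\delta}{\alpha\beta}\,\psi_t.
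$$

We insert this into the recursion for $\psi$. With $\gamma=\beta+\alpha\beta+\rho\delta\in[\beta,1]$,

$$
\psi_{t+1}\ge(1-\gamma)\psi_t+\tfrac12\alpha S\,\big(1-(1-\beta)^t\big).
$$

For $t\ge t_0=\lceil1/\beta\rceil$, the last term is at least $\alpha S/4$. Thus $\psi_t\ge\alpha S/(8\gamma)$ for $2t_0\le t\le T$. The claim follows from $2t_0\le4/\beta$ and $\vartheta\ge\sqrt\rho$. ∎

**Lemma 5 (Greedy directions follow the noise).** *For greedy directions and $m\ge\alpha^{-2}$, we have $\langle\!\langle\mathcal E\rangle\!\rangle_t\le C\alpha^{3/2}$ for all $t$.*

*Proof.* We bound the two blocks, and then the factors in (3).

*The quiet block.* Lemma 1 for the rows of $Z$ gives, for any choice of directions,

$$
\mathbb E\|Z^{(t)}\|^2\le(1-\beta)\,\mathbb E\|Z^{(t-1)}\|^2+\tfrac32\alpha^2n-\tfrac n2\big[\|Z_{ij}v\|^2\big]_t. \tag{4}
$$

Unrolling from $Z^{(0)}=0$ yields $\langle\!\langle\|Z_{ij}v\|^2\rangle\!\rangle_t\le3\alpha^2$.

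For a greedy direction, $\|D\|_{\rm op}^2=\langle g_{ij},v\rangle^2+\|Z_{ij}v\|^2$. This is at least $\|g_{ij}\|^2$ and at least $\|Z_{ij}\|_{\rm op}^2$. Therefore

$$
\|r\|\le\|Z_{ij}v\|,\qquad\|Z_{ij}\|_{\rm op}\le\|g_{ij}\|+\|Z_{ij}v\|. \tag{5}
$$

*The loud row.* Let $\tilde g_i=g_i^\circ+\nu_i\xi_i$. Then $g^{(t)}=W\tilde g+B^\top\varrho$, where $\varrho$ has blocks $\sqrt{W_{ij}}\,r$. Young's inequality gives

$$
\|g^{(t)}\|^2\le\big\langle\tilde g,\,W^2(I+\tfrac14\Lambda)\,\tilde g\big\rangle+\tfrac{11}2\|\varrho\|^2.
$$

The matrix in this quadratic form is at most $I-\frac14\Lambda$, and also at most $2W^2$. We use the first bound for $g^\circ$. We use the second for the independent noise, where $\sum_{i,j}W_{ij}^2\nu_j^2\le n/m$. This gives

$$
\mathbb E\|g^{(t)}\|^2\le(1-\beta)\,\mathbb E\|g^{(t-1)}\|^2-\tfrac n4\big[\|g_{ij}^\circ\|^2\big]_t+\tfrac{2n}m+\tfrac{11n}2\big[\|r\|^2\big]_t.
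$$

Unrolling and using (5), we get $\langle\!\langle\|g_{ij}^\circ\|^2\rangle\!\rangle_t\le8/m+66\alpha^2$. Hence $d:=\|g_{ij}^\circ\|+\|Z_{ij}v\|$ satisfies $\langle\!\langle d^2\rangle\!\rangle_t\le C\alpha^2$.

*The angle.* By (3) and (5), $\theta\|\omega\|\le d$. Thus $\theta^2\le\mathbf 1\{\|\omega\|^2\le\alpha\}+d^2/\alpha$. The chi-squared lower tail bound gives $\Pr(\|\omega\|^2\le\alpha)\le(e\alpha/2)^{q/2}\le e\alpha/2$. It follows that $\langle\!\langle\theta^2\rangle\!\rangle_t\le C\alpha$.

*The remaining factor.* By (5),

$$
\|Z_{ij}w\|\le\|Z_{ij}v\|+\theta\|Z_{ij}\|_{\rm op}\le d+\theta(\|\omega\|+d)\le3d.
$$

Since $w$ is uniform, independent of $Z_{ij}^\circ$, and $MM^\top=I$,

$$
\mathbb E\|Z_{ij}^{\circ\top}Mw\|^2=\tfrac1q\,\mathbb E\|Z_{ij}^\circ\|^2=\mathbb E\|Z_{ij}^\circ w\|^2\le\mathbb E\,(3d+\alpha\|Q\|)^2.
$$

Adding back $\alpha Q$ gives $\langle\!\langle\|Z_{ij}^\top Mw\|^2\rangle\!\rangle_t\le C\alpha^2$. The lemma now follows from (3) and Cauchy–Schwarz. ∎

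We fix $\alpha\le\frac14$ small enough that $C\alpha^{3/2}\le\alpha/640$, and set $m_0=\lceil\alpha^{-2}\rceil$. Lemma 4 then applies for every $T$.

The loss satisfies $\|\nabla f\|\ge\frac38L|y|$ and $f\ge\frac3{16}Ly^2$. Returning to the original units and applying Jensen's inequality, we find for $t\ge8/(\eta L)$ that

$$
\min\Big\{\mathbb E\|\nabla f(\bar X^{(t)})\|^2,\ L\,\mathbb Ef(\bar X^{(t)})\Big\}\ge c\,(\alpha^2\sigma)^2\min\Big\{\frac{\eta^2L^2}{\rho\delta},\ \rho\delta\Big\}. \tag{6}
$$

In both cases of the theorem, $\mu\le L/8$, provided its constant is at most $1/40$. For $t\le1/(\eta\mu)$ we then have $(1-\eta\mu)^{2t}\ge(7/8)^{16}>1/9$. The slow row alone gives $f>\Delta/9$ and $\|\nabla f\|^2>2\mu\Delta/9$. An $\varepsilon$-accurate iterate must therefore have

$$
t>\frac1{\eta\mu}\ge\frac8{\eta L},
$$

so (6) applies to it.

For the gradient norm, the condition on $\varepsilon$ rules out the second entry of the minimum on the right of (6). This forces $\eta\le C\sqrt{\rho\delta\varepsilon}/(\alpha^2\sigma L)$, and hence

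$$
t>\frac{c\,\alpha^2\sigma L}{\mu\sqrt{\rho\delta\varepsilon}}.
$$

Substituting $\mu=5\varepsilon/\Delta$ proves the first statement. Replacing $\varepsilon$ by $L\varepsilon$ in this last step proves the second. ∎

## C Power iteration (Proof of Theorem 3)

We keep the notation of Appendix B. The argument after Lemma 5 only uses Lemma 4, and depends on $\alpha$ through $\alpha^2\sigma=q^{-42}\sigma$. It thus suffices to show that $[\mathcal E]_t\le\alpha/640$ for all $t\le T$. Power iteration need not satisfy (5), so we instead bound the differences on all edges at once.

By the choice of $C$, we may assume that $q$ exceeds any given absolute constant and that $q\ge\log(q\ell)$. In this appendix, a bar denotes the average over a group. On sequences indexed by groups, let $(\partial U)_a=U_{a+1}-U_a$ and $\Gamma_\lambda=I-\frac\lambda3\partial^\top\partial$.

**Lemma 6 (Smoothing on the ring).** *For $\lambda\in\{1,1/q\}$, in the operator norm induced by the maximum over groups,*

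$$
\|\Gamma_\lambda\|=1,\qquad\sum_{k\ge0}\|\partial\Gamma_\lambda^k\partial^\top\|\le Cq^2,\qquad\sum_{k\ge0}\|\partial\Gamma_\lambda^k\|\le Cq^2\ell.
$$

*Proof.* These operators are convolutions, so they commute, and their norms are the $\ell_1$ norms of their kernels. On $\mathbb Z$, the kernel of $\Gamma_\lambda^k$ is a log-concave, hence unimodal, probability distribution. Its maximum is at most

$$
\frac1{2\pi}\int_{-\pi}^\pi\Big|1-\frac{2\lambda}3(1-\cos\tau)\Big|^k\,d\tau\le C\sqrt{\frac q{k+1}}.
$$

Its total variation is twice its maximum, and wrapping around the ring does not increase $\ell_1$ norms. Thus $\|\partial\Gamma_\lambda^k\|\le C\sqrt{q/(k+1)}$. Splitting the power into two halves gives $\|\partial\Gamma_\lambda^k\partial^\top\|\le Cq/(k+1)$.

We use these bounds for $k\le Cq\ell^2\log(q\ell)$. The spectral bound $\|\partial\Gamma_\lambda^k\|\le2\sqrt\ell\,(1-\rho/q)^k$ shows that the remaining terms sum to $\mathcal O(1)$. ∎

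Split the stored vector as $u=(u_h,u_g,u_Z)$ according to the rows of $X$. Call an edge *good* if its most recent random draw satisfied $\|u_Z\|\le q^9|u_g|$, and *bad* otherwise.

For a worker $i$ and its own or an adjacent group $b$, let $\Pi_{ib}=\mathbb E[w_{ij}w_{ij}^\top\mid\xi_i]$. This matrix is the same for all $j\in b\setminus\{i\}$. Set $z_t=\max_{\text{edges}}\|Z_{ij}^\circ\|$ and $\chi=q^2/\sqrt m\le q^{-8}/\ell$.

**Lemma 7 (Concentration).** *Except with probability $Cn^2Tq^2e^{-cq}$, the following hold in all rounds $t\le T$, for all workers $i$ and all equal or adjacent groups $a\ni i$ and $b$.*

1. *We have $\|\xi_i\|\le2$, and $\|\omega\|\ge1$ on every edge.*
2. *Worker $i$ has at most $6mq^{-8}$ bad edges.*
3. *The group averages of $\xi_i$ and of $\Xi_i$ have norm at most $\chi$.*
4. *Both of the following matrices have norm at most $\chi z_t$:*
$$\frac1m\sum_{j\in b\setminus\{i\}}Z_{ij}^\circ\,(w_{ij}w_{ij}^\top-\Pi_{ib}),\qquad\frac1m\sum_{k\in a}(\bar Z_b^\circ-Z_k^\circ)(\Pi_{kb}-I/q).$$

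*Proof.* Item 1 is a chi-squared tail bound. Edges are independently bad with probability at most $q^{-9}\,\mathbb E\|u_Z\|\le q^{-8}$, so item 2 follows from Hoeffding's inequality.

For items 3 and 4, condition on the past, and also on $\xi_i$ for the first matrix in item 4. Divide the matrices in item 4 by $z_t$ (they vanish if $z_t=0$). Each entry is then $1/m$ times a sum of at most $m$ independent centered variables with bounded sub-exponential norm. By Bernstein's inequality, it exceeds $q/\sqrt m$ in absolute value with probability at most $2e^{-cq}$. There are at most $q^2$ entries, and a union bound finishes the proof. ∎

**Lemma 8 (Uniform control).** *On the event of Lemma 7, for all $t\le T$ and all edges,*

$$
\|g_j^{(t)}-g_i^{(t)}\|\le q^{-5},\qquad\|Z_j^{(t)}-Z_i^{(t)}\|\le z:=q^4\alpha=q^{-17}.
$$

*Moreover, in each round, $\frac1m\sum_{j\in b\setminus\{i\}}\theta_{ij}\le Cq^{-5}$ for all $i$ and $b$ as above.*

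*Proof.* We use induction on $t$. The differences vanish at $t=0$. Assume the bounds up to time $t-1$. By (2) and item 1, in every round up to $t$ we have $z_t\le z$, $\|Q\|\le10$, $\|Z_{ij}\|\le2z$ and $\frac12\le\|g_{ij}\|\le8$.

*Directions.* Suppose that $\|u_Z\|\le q^9|u_g|$ before a pair of power steps. Then $v$ is parallel to $g_{ij}+Z_{ij}^\top u_Z/u_g$, so $\|r\|\le2q^9z=2q^{-8}$. A greedy direction satisfies the same bound by (5). In either case $|\langle g_{ij},v\rangle|\ge\frac14$, so the new vector $u=Dv$ has $\|u_Z\|\le8z|u_g|$. The condition on $u$ is thus preserved.

It follows that $\|r\|\le2q^{-8}$ on every good edge, and $\theta\le Cq^{-5}$ there by (3). On bad edges we use $\|r\|\le8$ and $\theta\le1$. By item 2,

$$
\frac1m\sum_{j\in b\setminus\{i\}}\|r_{ij}\|\le Cq^{-8},\qquad\frac1m\sum_{j\in b\setminus\{i\}}\theta_{ij}\le Cq^{-5}. \tag{7}
$$

*The loud row.* We have $g_i^{(t)}=(W\tilde g)_i-\sum_{j\ne i}W_{ij}r_{ij}$. The first term is constant on each group, so by (7) each worker is within $Cq^{-8}$ of its group average. Since $r_{ij}=-r_{ji}$, the group averages satisfy

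$$
\bar g^{(t)}=(1-\beta)\,\Gamma_1\bar g^{(t-1)}+\partial^\top\mathcal O(q^{-8})+\mathcal O(\chi).
$$

Here and below, $\mathcal O(\cdot)$ bounds the norm uniformly over groups and rounds. Unrolling and applying Lemma 6 gives $\partial\bar g^{(t)}=\mathcal O(q^2(q^{-8}+\ell\chi))=\mathcal O(q^{-6})$. All edge differences of $g^{(t)}$ are therefore at most $Cq^{-6}\le q^{-5}$.

*The quiet block, between groups.* Note that $\|vv^\top-ww^\top\|_{\rm op}=\theta$, and that $q^{-5}z$ and $\chi z$ are both at most $\alpha$. By (7) and item 4,

$$
\frac1m\sum_{j\in b\setminus\{i\}}Z_{ij}v_{ij}v_{ij}^\top=(\bar Z_b^\circ-Z_i^\circ)\,\Pi_{ib}+\mathcal O(\alpha). \tag{8}
$$

By item 4 again, the average of (8) over $i\in a$ is $(\bar Z_b^\circ-\bar Z_a^\circ)/q+\mathcal O(\alpha)$. The exchanges on an edge are antisymmetric, so

$$
\bar Z^{(t)}=\Gamma_{1/q}\,\bar Z^\circ+\partial^\top\mathcal O(\alpha)+\mathcal O(\alpha\chi).
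$$

From (2), we also have $\partial\bar Z^\circ=(1-\beta)\,\partial\bar Z^{(t-1)}+\mathcal O(\alpha\beta z)$. We unroll these two relations, using Lemma 6 and $\beta\Omega_t\le1$. Both $\partial\bar Z^{(t)}$ and $\partial\bar Z^\circ$ are then

$$
\mathcal O(q^2\alpha+q^2\ell\chi\alpha+\alpha z)=\mathcal O(q^2\alpha).
$$

*The quiet block, within groups.* Let $\Pi_i$ be the mean of the three matrices $\Pi_{ib}$. By (8) and the bounds just proved, a worker $i$ in group $a$ satisfies

$$
Z_i^{(t)}-\bar Z_a^{(t)}=(Z_i^\circ-\bar Z_a^\circ)(I-\Pi_i)+\mathcal O(q^2\alpha).
$$

Given $\xi_i$ with $\|\xi_i\|\le2$, the component of $\omega$ along any fixed unit vector is Gaussian with variance at least $1/q$. Its square is at least $1/(4q)$ with probability at least $0.6$. By Markov's inequality, $\|\omega\|\le7$ with probability at least $0.75$. Hence $\frac cqI\preceq\Pi_i\preceq I$.

The step (2) multiplies the largest distance to a group average by at most $1-\beta+2\alpha\beta\le1$. In each round, this distance thus contracts by a factor $1-c/q$ and then grows by $\mathcal O(q^2\alpha)$. It stays below $Cq^3\alpha$. All edge differences of $Z^{(t)}$ are therefore at most $Cq^3\alpha\le z$, which completes the induction. ∎

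On the event of Lemma 7, inequality (3) gives $\mathcal E\le Cz\theta$. By Lemma 8, this event contributes at most $Czq^{-5}=C\alpha/q$ to $[\mathcal E]_t$.

Outside this event, we use $\mathcal E\le2\|Z_{ij}\|$. Inequality (4) holds for any directions and gives $\mathbb E\|Z^{(t-1)}\|^2\le\frac32\alpha^2n(t-1)$, so $[\|Z_{ij}\|^2]_t\le C\alpha^2T$. By Cauchy–Schwarz,

$$
[\mathcal E]_t\le\frac{C\alpha}q+C\alpha\,nTq\,e^{-cq/2}.
$$

This is at most $\alpha/640$ when $q\ge C\log(nT)$ for a large enough absolute constant $C$. ∎
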